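\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Individual Betti Numbers of a Spin-Glass Landscape\\ with an Application to Random Hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how the homology of the sublevel sets of the Gaussian pure spherical $p$-spin model is shared among degrees, for fixed $p\ge3$, large dimension $n$, and energies strictly between the two thresholds. At such an energy the index of the saddles is spread over $\sqrt{\log n}$ values. We prove that the homology is much narrower: averaged over the disorder and over an energy window of width $1/n$, almost all of it lies in $O(\log\log n)$ degrees. At distance $x\log n/\pi$ from the typical index, the mean Betti number is at most $n^{-1/2-x+o(1)}e^{n\Sigma}$, where $\Sigma$ is the complexity. For every fixed $x\ge1$ it equals $n^{-1-x^2/2+o(1)}e^{n\Sigma}$, one power of $n$ below the corresponding number of saddles. For $0<x<1$ our upper and lower bounds do not match. The upper bounds come from deforming the energy by a function of its own Hessian, which removes the fluctuations of the index scale by scale. The same estimates hold for Kostlan hypersurfaces of fixed degree at least three in the sphere.
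\end{abstract}

\maketitle

\section{Introduction}

Random matrix theory gives detailed information on the stationary points of a random function of many variables. Through the Kac--Rice formula it tells us how many there are at each energy, and how many unstable directions they have. This last number, the index, is also the dimension of the cell that a stationary point adds to the region of lower energy. One therefore hopes to read the shape of an energy landscape from the statistics of the index.

This was the aim of Cavagna, Garrahan and Giardina \cite{cgg}. With fermionic replicas they found that the index of an $n\times n$ Gaussian matrix is normally distributed, with variance $\pi^{-2}\log n$. They concluded that above the threshold energy of the spherical $p$-spin model, saddles whose indices differ by a finite amount are equally numerous. They called this regime mixed, and suggested that it bears on the topology of configuration space.

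Mixing, however, is exactly what makes the topology hard to read. A saddle of index $k$ may create a $k$-dimensional hole, or fill one of dimension $k-1$. When neighbouring indices are equally frequent, the Morse inequalities give no lower bound on any single Betti number, and their upper bound may be far from the truth. The question is whether the index distribution is inherited by the homology.

The counting side is well understood. The mean number of saddles of each index is known exactly \cite{abc}. The number of stationary points concentrates below the threshold \cite{subag} and, for $p\ge32$, above it \cite{sz}. On the topological side, the mean Euler characteristic was computed in \cite{ab} and used as a probe of connectivity in \cite{kd}. Below the threshold the number of components grows at the same rate as the number of minima \cite{gayet}. The zero level of the model is the Kostlan hypersurface of real algebraic geometry, whose mean Euler characteristic is explicit \cite{pod,burg}. The work closest to ours is that of Gayet and Welschinger, in the limit of large degree. They bound each Betti number from above by a Gaussian determinant restricted to a given index \cite{gw1}, and from below by a much smaller quantity \cite{gw2}.

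In this paper we show that the homology does not inherit the index distribution. In the centre it is far narrower. In the tails, at a distance from the centre between $\pi^{-1}\log n$ and any fixed multiple of it, the Gaussian law of \cite{cgg} reappears with a weight smaller by a factor $n^{1+o(1)}$. In that range we obtain matching exponents for every Betti number. The results concern averages over the disorder, at fixed $p\ge3$ and strictly between the thresholds.

The main idea is the following. The variance of the index receives equal contributions from all spectral scales between $1/n$ and $1$. We add to the energy a small function of its own Hessian, tuned to cancel the contribution of all scales below a chosen one. The deformed energy has fewer saddles and a narrower index distribution, while its long-lived homology is unchanged. The lower bounds come from rare pairs of saddles that are about to merge, and are in the spirit of the barrier method \cite{ns,gw2}.

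Section II introduces the model and compares the number of saddles with the Euler characteristic. Section III contains the theorems and their proofs. In Sec.~IV we turn to random hypersurfaces, and in Sec.~V to what remains open. The random matrix estimates and the expansion of the deformed determinant are proved in two appendices.

\section{A Preliminary Calculation}

Fix $p\ge3$. Let $H$ be the centred Gaussian homogeneous polynomial of degree $p$ on $\mathbb R^{n+1}$ with
\beq
\EE\,H(\sigma)H(\sigma')=\frac{p}{(p-1)n}\,(\sigma\cdot\sigma')^p ,
\eeq
regarded as a function on the unit sphere $S^n$. This is the energy density of the $p$-spin model, normalized as in \cite{cgg} so that the thresholds are $\pm2$. We write $b_k(E)$ for the $k$-th reduced Betti number of $\{H\le E\}$, over any fixed field.

Throughout, $|E|\le2-\varepsilon$ and $n$ is large. Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p$, $\varepsilon$ and a parameter $M$ introduced below.

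Put $f=H/p$ and $\gamma=p-2$. At a point $\sigma$, restrict the Euclidean derivatives of $f$ to $\sigma^\perp$ and set
\beq
g=\sqrt{p-1}\,Df,\qquad A=D^2f,\qquad T=\gamma^{-1/2}D^3f,\qquad Q=\gamma^{-1}D^4f .
\label{jets}
\eeq
The value and the derivatives of different orders are independent. The covariance of each of $g,A,T$ is $1/n$ times the sum, over permutations of the indices, of a product of Kronecker symbols. That of $Q$ has an extra factor $(p-3)/\gamma$. In particular $A$ belongs to the Gaussian Orthogonal Ensemble (GOE), with $\EE A_{ab}^2=(1+\delta_{ab})/n$. The Riemannian Hessian of $f$ is $A-H$.

With $\rho(\lambda)=\sqrt{4-\lambda^2}/2\pi$, define
\beq
\alpha(e)=\int_{-2}^e\rho(\lambda)\,d\lambda,\qquad
\Omega_0(e)=\frac{e^2}4-\frac12,\qquad
\Sigma(e)=\frac12\log(p-1)-\frac{p-2}{4p}\,e^2 .
\eeq
Note that $\Sigma>0$ on $[-2,2]$. By the Kac--Rice formula \cite{aw}, the mean density of critical values of index $k$ is
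\beq
\nu_k(e)=\omega(e)\,\EE\big[\,|\det(A-e)|\,;\ \ind(A-e)=k\big],\qquad
\omega(e)=(c_p+o(1))\sqrt n\;e^{n\Sigma(e)-n\Omega_0(e)} .
\label{kr}
\eeq
Here $\omega(e)$ is the volume of $S^n$ times the density of $(H,\nabla f)$ at $(e,0)$, evaluated by Stirling's formula.

It was observed in \cite{abc} that $\nu_k(e)e^{-n\Sigma(e)}$ is, up to a factor of order one, the density of the $(k+1)$-th eigenvalue of a GOE matrix of size $n+1$. Hence a window of width $1/n$ around $E$ holds on average $\asymp e^{n\Sigma(E)}$ saddles. The density of a single bulk eigenvalue is log-concave \cite{prekopa} and asymptotically normal on the scale $\sqrt{\log n}/n$ \cite{orourke}. So no index accounts for more than a fraction $O(1/\sqrt{\log n})$ of these saddles, in agreement with \cite{cgg}.

Now count the saddles with the sign $(-1)^k$. This gives the Euler characteristic $\chi(E)$ of $\{H\le E\}$, and removes the absolute value in (\ref{kr}). The mean determinant is a Hermite polynomial, and the Plancherel--Rotach formula \cite{szego} reads
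\[
\EE\det(A-e)=e^{n\Omega_0(e)}\big[c_1(e)\cos\big(\pi n\alpha(e)+c_2(e)\big)+o(1)\big],
\]
locally uniformly in $(-2,2)$, with $c_1>0$ and $c_2$ continuous. Thus $s\mapsto\sqrt n\,e^{-n\Sigma(E)}\,\EE\chi(E+s/n)$ has derivative $c\,e^{\Sigma'(E)s}\cos(\pi\rho(E)s+\vartheta_n)+o(1)$ on $[0,1]$, for some phase $\vartheta_n$. The $L^1$ norm of such a function is bounded below, uniformly in the phase. Since $\sum_kb_k\ge|\chi|-1$, we obtain
\beq
\int_0^1 ds\,\sum_k\EE\,b_k(E+s/n)\ \gtrsim\ n^{-1/2}e^{n\Sigma(E)} .
\label{euler}
\eeq
The factor $n^{-1/2}$ is what one expects from averaging $(-1)^k$ over a Gaussian of variance $\pi^{-2}\log n$. The calculation does not tell us in which degrees this homology lies.

\section{The distribution of the Betti numbers}

We measure a degree $k$ from the typical index by
\beq
j=k-n\alpha(E),\qquad x=\frac{\pi|j|}{\log n}.
\eeq

\begin{theorem}\label{main}
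Fix $p\ge3$, $\varepsilon>0$ and $M\ge1$. For large $n$ and all $|E|\le2-\varepsilon$,
\begin{align}
\EE\,b_k(E)&\le(\log n)^C\;n^{-1/2}\,e^{-\pi|j|}\;e^{n\Sigma(E)} &&\text{for every }k,\label{up1}\\
\EE\,b_k(E)&\le(\log n)^C\;n^{-1-x^2/2}\;e^{n\Sigma(E)} &&\text{if }1\le x\le M,\label{up2}\\
\EE\,b_k(E)&\ge e^{-C(\log\log n)^2}\;n^{-1-x^2/2}\;e^{n\Sigma(E)} &&\text{if }0\le x\le M.\label{low}
\end{align}
For comparison, $\nu_k(E)/n=n^{-x^2/2+o(1)}e^{n\Sigma(E)}$ for $0\le x\le M$.
\end{theorem}

Thus $\EE b_k(E)=n^{-1-x^2/2+o(1)}e^{n\Sigma(E)}$ for $1\le x\le M$. The exponents in (\ref{up1}) and (\ref{low}) agree at $x=1$, so the rate $\pi$ in (\ref{up1}) cannot be increased. Summing (\ref{up1}) over $|j|>C\log\log n$ and comparing with (\ref{euler}) gives the following.

\begin{corollary}\label{conc}
Under the same assumptions, the degrees with $|k-n\alpha(E)|\le C\log\log n$ carry all but a fraction $O(1/\log n)$ of the left-hand side of (\ref{euler}).
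\end{corollary}

By Sec.~II, the same values of the index carry a vanishing fraction of the saddles.

The upper bounds follow from a statement on how saddles cancel. As the energy rises, homology classes are born and die, and their lifetimes form a collection of intervals called bars. The number $b_k(E)$ counts the bars of degree $k$ that contain $E$, leaving out the infinite bar of degree zero. The only other infinite bar has degree $n$. We call births in degree $k$ and deaths in degree $k-1$ \emph{endpoints of index $k$}. For a Morse function these are the critical values of index $k$, with multiplicity.

Let $\cN_k(E,\ell)$ be the number of endpoints of index $k$ that lie within $2\ell/n$ of $E$ and belong to bars longer than $\ell/n$.

\begin{theorem}\label{bars}
Under the assumptions of Theorem \ref{main}, for all $k$, $0<\ell\le1$ and $0\le\theta\le M$,
\beq
\EE\,\cN_k(E,\ell)\le(\log n)^C\,n^{-1/2}e^{n\Sigma(E)}\;\ell\,(\ell+1/n)^{-(1+\theta^2)/2}\,e^{-\pi\theta|j|}.
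\label{barbound}
\eeq
\end{theorem}

Take $\theta=1/\log n$ and sum over $k$. We see that on average a fraction at most $(\log n)^C/\sqrt{n\ell}$ of the saddles survives a change $\ell$ of the extensive energy $nH$.

\subsection{Notation}

We use three auxiliary scales,
\beq
L=(\log n)^3,\qquad K=(\log n)^{100},\qquad t=K/n .
\eeq
For $z$ off the real axis let $r(z)=(A-z)^{-1}$ and $m_n(z)=n^{-1}\tr r(z)$. Let $m(z)=\int\rho(\lambda)(\lambda-z)^{-1}d\lambda$, which solves $m^2+zm+1=0$. With the principal logarithm, put
\[
\Omega(z)=\int\rho(\lambda)\log(\lambda-z)\,d\lambda,\qquad Z(z)=\tr\log(A-z)-n\Omega(z),
\]
\[
\Delta=m_n-m,\qquad P=m_n^2+zm_n+1=(2m+z)\Delta+\Delta^2 .
\]
Then $Z'=-n\Delta$ and $\Omega(e+i0)=\Omega_0(e)-i\pi\alpha(e)$. We write
\[
m_*=m(E+i0)=-E/2+i\mu,\qquad |m_*|=1,\qquad \zeta_*=E+i\mu t .
\]
Square brackets denote divided differences, as in $m[z,z']=(m(z)-m(z'))/(z-z')$. Finally, $\cG$ is the event
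\beq
|\Delta(z)|\le\frac{L}{n\im z}\qquad\text{for all } |\re z-E|\le\varepsilon/2,\quad 1/n\le\im z\le1 .
\label{good}
\eeq
Its complement has probability at most $e^{-cL^2}$ (Appendix \ref{appA}).

\subsection{Deforming the energy}

Write $\sqrt{1+t}\,f=f_0+\sqrt t f_1$, where $f_0$ and $f_1$ are independent copies of $f$. In this subsection, the next one and Appendix \ref{appB}, the symbols $H_0,g,A,T,Q$ refer to $f_0$. The first three of the corresponding quantities for $f_1$ are called $H_1,g_1,W$. The deformation will depend on $f_0$ only, so that $W$ is left to smooth the determinant.

Choose $\eta_1\in[t,1/K]$ and put $\Lambda=\log(\eta_1/t)$. Let $a(\eta)=(\eta_1-t-|\eta-\eta_1|)_+$ be the tent function with corners $t$, $\eta_1$ and $2\eta_1-t$. It satisfies $a(\eta)\le\eta$. Let $z_0,z_1,z_2$ be the points above $E$ at these three heights. Let $\Psi(w)$ be $\re w$ times a fixed smooth cutoff in $|w|/L$, equal to $1$ for $|w|\le L$ and to $0$ for $|w|\ge2L$. Define
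\beq
\Phi(A)=\frac{1}{2\mu^2n}\int\frac{a(\eta)}{\eta}\,\Psi\big(n\eta\,\Delta(E+i\eta)\big)\,d\eta,
\qquad
F(\sigma)=f_0(\sigma)+\sqrt t f_1(\sigma)+\gamma^{-1}\Phi(A(\sigma)).
\label{Phi}
\eeq
The function $\Phi$ is smooth and invariant under conjugation, and $|\Phi|\lesssim L\eta_1/n$ for every $A$. We write $\Phi'$ for its gradient, a symmetric matrix commuting with $A$. We write $\cK$ for its Hessian, an operator on symmetric matrices.

Move along the great circle with unit tangent $v$. A parallel vector $w$ satisfies $\dot w=-(v\cdot w)\sigma$ and $\ddot w=-(v\cdot w)v$ at the starting point. With Euler's identity and $\beta^2=(p-1)/\gamma$, this gives
\[
\gamma^{-1/2}\dot A=\cS v:=T(v)-\beta(gv^{\top}+vg^{\top}),\qquad
\gamma^{-1}\ddot A=Q(v,v)-A-(1+\beta^2)(Avv^{\top}+vv^{\top}A)+2\beta^2H_0\,vv^{\top}.
\]
Set $V=1-2\beta^2\Phi'$ and $e=H_0+\sqrt tH_1$, and denote contraction with $\Phi'$ by $T(\Phi')$ and $Q(\Phi')$. Then
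\beq
\sqrt{p-1}\,\nabla F=Vg+\sqrt t\,g_1+\beta T(\Phi'),\qquad \nabla^2F=A+R+\sqrt t\,W-e,
\eeq
where
\beq
R=\cS^*\cK\cS+Q(\Phi')-\tr(\Phi'A)+2\big(\beta^2H_0-(1+\beta^2)A\big)\Phi' .
\label{R}
\eeq

Given $f_0$, the field $F$ is Gaussian with nondegenerate gradient. It is therefore almost surely Morse, and the Kac--Rice formula applies. We then integrate over $f_0$.

Given $A$ and $T$, the density of $\nabla F$ at zero is at most $\det(V^2+t)^{-1/2}$ times that of $\nabla f$. The trace norm of $\Phi'$ is $O(\eta_1)$ by (\ref{det}) below, so this factor is $O(e^{-K/2})$. Hence, for $\ell\le1$, the mean number of critical points of $F$ of index $k$ at which $|e-\sqrt{1+t}\,E|\le3\ell/n$ is at most
\beq
C\,\ell\,n^{-1/2}e^{n\Sigma(E)}\;e^{-n\Omega_0(E)-K/2}\ \sup_e\ \EE\big[\,|\det(A+R+\sqrt tW-e)|\,;\ \ind=k\big].
\label{krF}
\eeq
In this expectation $A,T,Q,W$ keep their independent laws. The variable $H_0$ is Gaussian and independent of them, with mean $E+O(t)$ and variance $O(t/n)$. Finally,
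\beq
g=-\beta V(V^2+t)^{-1}T(\Phi')+g',
\label{gcond}
\eeq
where, given $A$, the vector $g'$ is centred Gaussian, independent of the rest, with covariance $O(t/n)$. From now on $R$ has this law.

\subsection{Counting the deformed saddles}

The effect of the deformation is described by the next lemma, proved in Appendix \ref{appB}. Let
\[
Y=\im\big(Z(z_0)-2Z(z_1)+Z(z_2)\big),\qquad
\cB=\{\zeta:\ |\re\zeta-E|\le t,\ \ \mu t/4\le\im\zeta\le4t\}.
\]

\begin{lemma}\label{expand}
(a) For $\zeta=E+iy$ with $y\ge\mu t/4$,
\[
\EE|\det(A+R-\zeta)|^2\le\exp\big(2n\re\Omega(\zeta)+C\log^4n\big).
\]
(b) On a subset of $\cG$ of probability at least $1-e^{-cL^2}$, uniformly for $\zeta\in\cB$,
\beq
\tr\log(A+R-\zeta)=n\Omega(\zeta)+Z(\zeta)-\frac{m_*}{\mu}\,Y-\frac{\Lambda}{2\mu^2}+O(1).
\label{key}
\eeq
\end{lemma}

The fluctuating imaginary part of (\ref{key}) is $\im Z(\zeta)-Y$, from which the scales between $t$ and $\eta_1$ have dropped out. This is the reason for the constant in (\ref{Phi}).

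\begin{proposition}\label{count}
Let $|e-\sqrt{1+t}\,E|\le3/n$, $|j|\le2L$ and $0\le\theta\le M$. Then
\[
\EE\big[\,|\det(A+R+\sqrt tW-e)|\,;\ \ind=k\big]\le K^C\,e^{n\Omega_0(E)+K/2}\;\eta_1^{-(1+\theta^2)/2}\,e^{-\pi\theta|j|}.
\]
\end{proposition}

\begin{proof}
Apply the Cauchy--Schwarz inequality in $W$, and then Lemma \ref{replica} with $x_0=E-e=-tE/2+O(1/n)$. The left-hand side is at most
\beq
Ce^{KE^2/8}\sqrt{\frac nt}\int_0^\infty dy\,\Big(1+\frac{ny^2}t\Big)^2e^{-ny^2/2t}\;
\EE\Big[|\det(A+R-E-iy)|\;\PP_W(\ind=k)^{1/2}\Big].
\label{yint}
\eeq
We have $\re\Omega(E+iy)=\Omega_0(E)+\mu y+O(y^2)$. The maximum of $n\mu y-ny^2/2t$ is $K\mu^2/2$, and $E^2/8+\mu^2/2=1/2$. This accounts for the factor $e^{n\Omega_0(E)+K/2}$.

Three parts of (\ref{yint}) are smaller than this factor by $e^{-cL^2}$, and so are negligible. In each we use Lemma \ref{expand}(a).
\begin{itemize}
\item For $y<\mu t/4$, bound the modulus of the determinant by its value at $y=\mu t/4$.
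\item For $y>4t$, use $\re\Omega(E+iy)\le\Omega_0(E)+y$.
\item Off the event of Lemma \ref{expand}(b), use the Cauchy--Schwarz inequality and $L^2\gg\log^4n$.
\end{itemize}

On that event, Cauchy's estimate applied to (\ref{key}) shows that $X=A+R$ satisfies the hypothesis of Lemma \ref{flow}. Put $\Theta=Y-\im Z(\zeta_*)$. By that lemma, for $C\log K\le h\le L^2$,
\[
\pi\big(\ind-n\alpha(E)\big)=\Theta+O(h)
\]
outside a set of $W$-probability $Ce^{-ch^2/\log K}$. If $\pi|j|-|\Theta|$ exceeds a large multiple of $\log K$, take $h$ to be a small multiple of this difference. Otherwise bound the probability by one. In both cases
\beq
\PP_W(\ind=k)^{1/2}\le K^C\,e^{\theta|\Theta|-\pi\theta|j|}.
\eeq

It remains to estimate, for $\zeta=E+iy\in\cB$,
\[
e^{-\Lambda/2\mu^2}\ \EE\exp\Big(\re Z(\zeta)-\frac{\re m_*}{\mu}\,Y\pm\theta\Theta\Big).
\]
The exponent has the form $\re\sum_ac_aZ(E+iy_a)$ of Lemma \ref{laplace}. The coefficients of $\zeta,\zeta_*,z_0$, which lie at height $\asymp t$, add up to $1+i\re m_*/\mu$. This number has squared modulus $\mu^{-2}$. The points $z_1,z_2$ lie at height $\asymp\eta_1$, and all five coefficients add up to $1\pm i\theta$. The logarithm of the expectation is therefore
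\[
\frac{\Lambda}{2\mu^2}+\frac{1+\theta^2}2\log\frac1{\eta_1}+O(1),
\]
and the terms in $\Lambda$ cancel.
\end{proof}

\subsection{From saddles to Betti numbers}

Far from the centre the undeformed count is enough. We show in Appendix \ref{appA} that
\beq
\nu_k(e)\le\exp\Big(n\Sigma(e)+C\log^2n-c\,\frac{(k-n\alpha(e))^2}{\log^2n}\Big),\qquad|e|\le2-\varepsilon/2 .
\label{plain}
\eeq

\begin{proof}[Proof of Theorem \ref{bars}]
If $|j|>2L$, use (\ref{plain}). Otherwise take $\eta_1=\max(t,\ell/K)$. Since $\Phi=0$ when $\eta_1=t$, in both cases
\[
\delta:=\sup_\sigma|pF-\sqrt{1+t}\,H|=o(\ell/n).
\]
We use the stability theorem \cite{ceh}. If two Morse functions differ by at most $\delta$, the bars of the first that are longer than $2\delta$ can be mapped injectively to bars of the second. The map preserves the degree and moves each endpoint by at most $\delta$.

So $\cN_k(E,\ell)$ is at most the number of critical points counted in (\ref{krF}). Proposition \ref{count} and the inequality $\eta_1\ge(\ell+1/n)/2K$ give (\ref{barbound}).
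\end{proof}

\begin{proof}[Proof of (\ref{up1}) and (\ref{up2})]
Consider a bar of degree $k$ that contains $E$. Mark its birth if $j\ge0$ and its death if $j<0$. Let $e$ be the marked endpoint, $k'\in\{k,k+1\}$ its index, and $s=n|e-E|$. The bar has length at least $s/n$. By the choice of the side,
\beq
|k'-n\alpha(e)|\ge|j|+cs-1\qquad\text{as long as }|e|\le2-\varepsilon/2 .
\label{dev}
\eeq
Fix $1\le\theta\le M$. We distinguish four ranges.

(i) $s\le1$. Apply Theorem \ref{bars} to $\ell<s\le2\ell$ and sum over dyadic $\ell$. Since
\[
\sum_\ell\ell\,(\ell+1/n)^{-(1+\theta^2)/2}\lesssim n^{(\theta^2-1)/2}\log n,
\]
these bars contribute at most
\beq
(\log n)^C\,n^{-1+\theta^2/2}\,e^{-\pi\theta|j|}\,e^{n\Sigma(E)} .
\label{theta}
\eeq

(ii) $1<s\le L$. Apply Theorem \ref{bars} with $\ell=1$ at energies spaced by $1/n$, with $\theta$ increased by a large constant. By (\ref{dev}), the gain in the last factor of (\ref{barbound}) beats the growth $e^{Cs}$ of $e^{n\Sigma(e)}$. The sum is again bounded by (\ref{theta}).

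(iii) $s>L$ and $|e|\le2-\varepsilon/2$. By (\ref{plain}) and (\ref{dev}) the contribution is at most $e^{n\Sigma(E)-c(|j|+L)\log n}$.

(iv) $|e|>2-\varepsilon/2$. The index of $A-e$ is monotone in $e$. So $\ind(A-e)=k'$ forces the index at one of the points $\pm(2-\varepsilon/2)$ to differ from $n\alpha$ by $cn$. This has probability at most $e^{-cn^2/\log^2n}$ (Appendix \ref{appA}). By (\ref{kr}) and the Cauchy--Schwarz inequality, the contribution is at most $e^{Cn-cn^2/\log^2n}$.

Hence $\EE b_k(E)$ is bounded by (\ref{theta}). The choices $\theta=1$ and $\theta=x$ give (\ref{up1}) and (\ref{up2}).
\end{proof}

The upper bound on $\nu_k$ in Theorem \ref{main} is Proposition \ref{count} with $\eta_1=t$ and $\theta=x$. The lower bound on $\nu_k$ is Lemma \ref{exact} with $q=1$.

\subsection{The lower bound}

We now prove (\ref{low}), working with the undeformed $f$. Put $\tau=1/(nK^2)$ and $r_0=\tau/K^2$. Call a critical point $\sigma$ of index $k$ and energy $e$ a \emph{fold} if the following conditions hold.

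\begin{enumerate}
\item $(E-e)/(pr_0^2)\in[K^{-11},2K^{-11}]$.
\item The matrix $A-e$ has an eigenvalue $\lambda_0\in[\tau K^{-4},2\tau K^{-4}]$, with unit eigenvector $v_0$. Its other eigenvalues satisfy $\sum|\lambda|^{-1}\le1/\tau$, and $\|A\|\le3$.
\item $\sqrt n\,|D^3f(v_0,v_0,v_0)|\in[1,2]$. Moreover, let $N=((A-e)^2+\tau^2)^{1/2}$ and $\|v\|_\sigma^2=v^*Nv$. Then for $3\le l\le p$ the multilinear form $D^lf$ on $\sigma^\perp$ has norm at most $C_0K\tau^{-(l-1)/2}$ with respect to $\|\cdot\|_\sigma$.
\end{enumerate}

\emph{The number of folds.} Given $A$, the Sudakov--Fernique inequality \cite{lt} bounds the mean norm of $D^lf$ by
\[
Cn^{-1/2}(\tr N^{-1})^{1/2}\tau^{-(l-1)/2}\lesssim K\tau^{-(l-1)/2}.
\]
So for large $C_0$ the third condition has conditional probability at least $c$.

For the second condition, single out $\lambda_0$ in the joint density $\prod|\lambda_a-\lambda_b|\,e^{-n\sum\lambda_a^2/4}$ of the eigenvalues of $A$. The others are distributed as the spectrum of an $(n-1)\times(n-1)$ minor $A'$, with the extra weight
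\[
c\,n\,\frac{(n/2)^{n/2}}{\Gamma(1+n/2)}\;e^{-n(e+\lambda_0)^2/4}\,|\det(A'-e-\lambda_0)|
\ \asymp\ \sqrt n\,e^{-n\Omega_0(e)}\,|\det(A'-e)| .
\]
The constant comes from Mehta's integral, and the comparison uses $\lambda_0\tr|A'-e|^{-1}\le2K^{-4}$. The determinant in (\ref{kr}) supplies a further factor $\lambda_0|\det(A'-e)|$.

Each of the integrals $\int de$ and $\int\lambda_0\,d\lambda_0$ is at least $K^{-C}n^{-2}$. Apply Lemma \ref{exact} with $q=2$ to the GOE matrix $\sqrt{n/(n-1)}\,A'$. The mean number of folds is then at least
\beq
e^{-C\log^2K}\;\sqrt n\,e^{n\Sigma(E)}\cdot\sqrt n\cdot n^{-4}\cdot n^{2-x^2/2}
=e^{-C\log^2K}\,n^{-1-x^2/2}\,e^{n\Sigma(E)} .
\label{folds}
\eeq

\emph{Each fold carries a cycle.} Let $\hat f(w)=f(w/|w|)$. At a fold its Euclidean Hessian is $(A-e)\oplus0$, and we extend $N$ by $\tau$ in the radial direction. For $v\perp\sigma$,
\[
\hat f(\sigma+v)=(1+v\cdot v)^{-p/2}\Big[\frac ep+\frac12A(v,v)+\sum_{l\ge3}\frac1{l!}D^lf(v,\dots,v)\Big].
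\]
On the complex ball $\|v\|_\sigma\le3r_0$ we have $|v|\le3r_0/\sqrt\tau$. There the expression above differs from $e/p+\frac12(A-e)(v,v)$ by
\[
O\big(Kr_0^3/\tau+r_0^4/\tau^2\big)=O(r_0^2/K).
\]
By homogeneity the same holds on $\|v\|_\sigma\le2r_0$ when $v$ has a radial component. Cauchy's estimates show that
\[
\phi(u)=r_0^{-2}\big[\hat f(\sigma+r_0N^{-1/2}u)-e/p\big]
\]
has third and fourth derivatives of norm $O(1/K)$ on the unit ball.

Write a tangent vector as $u=(s,u_-,u_+)$, according to $v_0$, the $k$ negative directions and the $n-1-k$ remaining ones. The Hessian of $\phi$ at the origin has an eigenvalue $\kappa_2\asymp K^{-4}$ along $s$. Its other tangential eigenvalues have modulus between $1/\sqrt2$ and $1$. Orient $v_0$ so that $\partial_s^3\phi(0)=-2\kappa_3$ with $\kappa_3\asymp1/K$, and put $s_*=\kappa_2/\kappa_3\asymp K^{-3}$. For $|u|\le3s_*$, Taylor's formula gives
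\begin{align*}
\phi(s,u_-,0)&\le\tfrac12\kappa_2s^2-\tfrac13\kappa_3s^3-\tfrac14|u_-|^2+O(K^{-12}),\\
\phi(s,0,u_+)&\ge\tfrac12\kappa_2s^2-\tfrac13\kappa_3s^3+\tfrac14|u_+|^2-O(K^{-12}).
\end{align*}
The cubic vanishes at $0$, is negative at $2s_*$, and is positive and of order $K^{-10}$ at $\pm s_*$. The level $E$ corresponds to a positive value of $\phi$ of order $K^{-11}$. Consider the two spheres
\[
\partial\big([0,2s_*]\times\{|u_-|\le s_*\}\times\{0\}\big),\qquad
\partial\big([-s_*,s_*]\times\{0\}\times\{|u_+|\le s_*\}\big).
\]
The first has dimension $k$ and lies in $\{H<E\}$. The second lies in $\{H>E\}$. The disc bounded by the first meets the second once, transversally, at $(s_*,0,0)$, so their linking number is $\pm1$.

All of this takes place in the image in $S^n$ of the ball $|u|\le3s_*$, which we call the cell of the fold. A family of folds with disjoint cells has a diagonal linking matrix. It therefore gives independent classes in $H_k(\{H\le E\})$.

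\emph{Each cell meets at most one other.} Let $w$ lie in the cell of $\sigma$. Write $X$ and $X_w$ for the Euclidean Hessians of $\hat f$ at $\sigma$ and $w$, and $N_w=(X_w^2+\tau^2)^{1/2}$. We have
\[
\|N^{-1/2}(X_w-X)N^{-1/2}\|\lesssim K^{-4}.
\]
For $y\ge\tau$ the resolvent expansion gives $\|N^{1/2}(X_w-iy)^{-1}N^{1/2}\|\le2$. Therefore, as quadratic forms,
\[
N_w^{-1}\lesssim\int_\tau^C\im(X_w-iy)^{-1}\,\frac{dy}y\lesssim(\log n)\,N^{-1}.
\]
Thus $N\lesssim(\log n)N_w$. The difference $X_w-X$ is then also small relative to $N_w$, and the same argument gives $N_w\lesssim(\log n)N$.

If the cells of two folds meet, their norms are consequently comparable within a factor $C\log n$. The second fold then lies in the ball $|u|\lesssim K^{-3}\log n$ around the first.

This ball contains at most two critical points. Indeed, the transverse equations $\partial_{u_\pm}\phi=0$ have a unique solution there, with $u_\pm(s)=O(s^2)$, $u_\pm'=O(s)$ and $u_\pm''=O(1)$. Along this curve, $\partial_s\phi$ has second derivative $-2\kappa_3+O(s)\ne0$.

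So at least half of the folds have pairwise disjoint cells, and (\ref{folds}) proves (\ref{low}). This completes the proof of Theorem \ref{main}. \qed

\section{An application to random hypersurfaces}

The zero set $\mathcal X=\{H=0\}\subset S^n$ is the Kostlan hypersurface of degree $p$. The Mayer--Vietoris sequence shows that, for $k\le n-2$, its reduced homology is the direct sum of those of $\{H\le0\}$ and $\{H\ge0\}$. These two sets have the same law, so $\EE b_k(\mathcal X)=2\EE b_k(0)$. Also $\alpha(0)=1/2$ and $e^{n\Sigma(0)}=(p-1)^{n/2}$.

\begin{corollary}
Fix $p\ge3$ and $M\ge1$, and let $x=\pi|k-n/2|/\log n$. For large $n$, the reduced Betti numbers of $\mathcal X$ satisfy
\begin{align*}
\EE\,b_k(\mathcal X)&\le(\log n)^C\,n^{-1/2-x}\,(p-1)^{n/2}&&\text{for }k\le n-2,\\
\EE\,b_k(\mathcal X)&=n^{-1-x^2/2+o(1)}\,(p-1)^{n/2}&&\text{for }1\le x\le M.
\end{align*}
If $n$ is odd, the degrees $|k-n/2|\le C\log\log n$ carry all but a fraction $O(1/\log n)$ of the mean total Betti number.
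\end{corollary}

\begin{proof}
Only the last claim needs an argument. For odd $n$, the formula of Podkorytov and B\"urgisser \cite{pod,burg} reads
\[
\EE\chi(\mathcal X)=2\sqrt p\sum_{l=0}^{(n-1)/2}\binom{2l}l4^{-l}(1-p)^l .
\]
The terms alternate in sign. Their moduli do not decrease, and the ratio of consecutive moduli tends to $p-1\ge2$. Hence $|\EE\chi(\mathcal X)|\asymp n^{-1/2}(p-1)^{n/2}$, which replaces (\ref{euler}). The top Betti number is at most $1+b_0(\mathcal X)$ and is negligible.
\end{proof}

The two displayed estimates hold for both parities of $n$. For even $n$ the Euler characteristic of $\mathcal X$ vanishes and gives no information.

\section{Conclusions}

The logarithmic variance found in \cite{cgg} describes the saddles of the landscape, but not the bulk of its homology. In mean, the homology occupies $O(\log\log n)$ degrees, and the saddles occupy $\sqrt{\log n}$. Almost all saddles cancel against one of adjacent index, at a cost in extensive energy of at most $(\log n)^C/n$. This gives a topological meaning to the mixing discussed in \cite{cgg}. The variance itself remains visible in the tails, where it fixes the exponent of every Betti number with $1\le x\le M$.

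Our results fall short of a full description in three respects. For $0<x<1$ we only know that the exponent of $n$ lies between $-1-x^2/2$ and $-1/2-x$. The bound on the lengths of the bars is one-sided, and we do not know whether the window of Corollary \ref{conc} is in fact bounded. Finally, the upper bounds pass to typical samples by Markov's inequality, but the lower bounds are proved only in mean.

\appendix

\section{}\label{appA}

This appendix contains the estimates on a GOE matrix $A$. We write $\|X\|_\psi=\sup_{q\ge1}q^{-1/2}\|X\|_{L^q}$ for the sub-Gaussian norm, and $\eta=\im z$. For a smooth function $U(A)$, Gaussian integration by parts in $\EE[U\tr Ar]$ gives the loop equation
\beq
\EE\big[(nP+m_n')\,U\big]=\frac2n\,\EE\,dU[r(z)].
\label{loop}
\eeq
The first lemma is a special case of the optimal local law of \cite{bmp}, and we follow its method. The second uses the method of \cite{joh}.

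\begin{lemma}\label{local}
If $|\re z|\le2-\varepsilon/2+\eta$, then $\|\Delta(z)\|_\psi\lesssim1/(n\eta(1+\eta))$.
\end{lemma}

\begin{proof}
Take $U=P^{q-1}\bar P^q$ in (\ref{loop}). We have $n^{-1}\tr|r|^l\le|m_n|/\eta^{l-1}$ for $l\ge2$. Both $|m_n|^2$ and $|m_n(2m_n+z)|$ are $O(1+|P|)$. With $X=\|P\|_{L^{2q}}$ and $u=\sqrt q/(n\eta)$, H\"older's inequality gives
\[
X^2\lesssim uX(1+X)^{1/2}+u^2(1+X),
\]
and hence $X\lesssim u+u^2$.

Next, $P=\Delta\cdot(m_n+m+z)$. The second factor has imaginary part at least $c(1+\eta)$, and differs from $\Delta$ by $O(1+\eta)$. So $|\Delta|\lesssim\min(|P|/(1+\eta),|P|^{1/2})$. This proves the claim when $u\le1$ or $\eta\le1$. In the remaining case use $|\Delta|\le2/\eta$.
\end{proof}

A union bound over a polynomial net gives $\PP(\cG^c)\le e^{-cL^2}$. Integrating $Z'=-n\Delta$ from $i\infty$ gives $\|Z(z)\|_\psi\lesssim\log n$ for $\eta\ge1/n$.

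For every symmetric matrix $X$ we also have
\beq
\big|\pi\ind X+\im\tr\log(X-i\eta)\big|\lesssim\eta\,\big|\tr(X-i\eta)^{-1}\big| .
\label{indlog}
\eeq
Indeed, the quantity on the left is $|\sum\arctan(\eta/\lambda)|$. Each term equals $\eta\lambda/(\lambda^2+\eta^2)$ up to $O(\eta^2/(\lambda^2+\eta^2))$.

With $\eta=1/n$ this gives $\|\ind(A-e)-n\alpha(e)\|_\psi\lesssim\log n$ for $|e|\le2-\varepsilon/2$. Together with $|\det(A-e)|\le|\det(A-e-i/n)|$ and the Cauchy--Schwarz inequality, it proves (\ref{plain}).

\begin{lemma}\label{laplace}
Let $S=\re\sum_ac_aZ(E+iy_a)$, with boundedly many bounded complex coefficients and $y_a\in[\mu t/4,1]$. Then
\[
\log\EE e^S=\frac12\sum_{a,b}\re(c_a\bar c_b)\log\frac1{y_a+y_b}+O(1).
\]
\end{lemma}

\begin{proof}
Let $\EE_s$ be the expectation tilted by $e^{sS}$, for $0\le s\le1$. The tilting density has $L^2$ norm at most $e^{C\log^2n}$. H\"older's inequality with exponent $\log^2n$ then gives $\EE_s|X|^l\lesssim(\|X\|_\psi\log n)^l$ for $l=1,2$.

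Put $w_a=E+iy_a$ and $z=E+i\eta$, with $\eta\ge\mu t/4$. Lemma \ref{local} and Cauchy's formula bound the sub-Gaussian norms of $\Delta'(z)$, $\Delta[z,w_a]$ and $\Delta[z,\bar w_a]$ by $C/(K\eta)$. So (\ref{loop}) with $U=e^{sS}$ reads
\[
(2m+z)\,\EE_s\,n\Delta(z)=-m'(z)+s\sum_a\big(c_am[z,w_a]+\bar c_am[z,\bar w_a]\big)+O\Big(\frac{\log^2n}{K\eta}\Big).
\]
We have $|2m+z|\gtrsim1+\eta$ and $m[z,w]/(2m+z)=\partial_z\log(1-m(z)m(w))$. Moreover $|1-m(w_a)m(w_b)|\asymp1$, while $|1-m(\bar w_a)m(w_b)|\asymp y_a+y_b$. Integrating from $w_b$ to $i\infty$,
\[
\EE_sZ(w_b)=s\sum_a\bar c_a\log\frac1{y_a+y_b}+O(1).
\]
The claim follows from $\log\EE e^S=\int_0^1\EE_sS\,ds$.
\end{proof}

In the next two lemmas $X$ is a deterministic symmetric matrix, $m_X(z)=n^{-1}\tr(X-z)^{-1}$, and $W$ is a GOE matrix. The first rests on the two-replica form of the fermionic integral of \cite{cgg}, which is an instance of a known duality \cite{des}.

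\begin{lemma}\label{replica}
For every real $x_0$,
\[
\big(\EE\det(X+\sqrt tW)^2\big)^{1/2}\le\sqrt{\frac n{2\pi t}}\int_{\mathbb R}\Big(1+\frac{ny^2}t\Big)^2e^{n(x_0^2-y^2)/2t}\,|\det(X-x_0-iy)|\,dy .
\]
\end{lemma}

\begin{proof}
On the polynomial $\det(X-iy_1)\det(X-iy_2)$, the generator of GOE Brownian motion acts as
\[
\frac1n\Big[\frac12(\partial_1^2+\partial_2^2)+2\,\frac{\partial_1-\partial_2}{y_1-y_2}\Big].
\]
This follows from the resolvent identity. The operator generates a Brownian motion in $y_1+y_2$ and a five-dimensional Bessel process in $y_1-y_2$. Starting both at zero, we find
\[
\EE\det(X+\sqrt tW)^2=\tfrac1{12}\,\EE\Big[(\xi_1-\xi_2)^4\prod_{l=1,2}\det\big(X-i\sqrt{t/n}\,\xi_l\big)\Big],
\]
with $\xi_1,\xi_2$ independent standard normal variables. Shift both contours by the same amount, take absolute values, and use $(\xi_1-\xi_2)^2\le(1+\xi_1^2)(1+\xi_2^2)$.
\end{proof}

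\begin{lemma}\label{flow}
Suppose that $|m_X(\zeta)-m_*|\lesssim L/K$ for $|\zeta-\zeta_*|\le\mu t/2$, and put $Z_X=\tr\log(X-\zeta_*)-n\Omega(\zeta_*)$. Let $|u-E|\le L/n$, $C\log K\le h\le L^2$ and $z=\sqrt{1+t}\,u+ih/n$. With probability at least $1-Ce^{-ch^2/\log K}$, we have $|m_{X+\sqrt tW}(z)|\lesssim1$ and
\beq
\tr\log(X+\sqrt tW-z)=n\Omega(u+i0)+K/2+Z_X+O(h).
\label{flowlog}
\eeq
In that case, by (\ref{indlog}), $\pi\ind(X+\sqrt tW-\re z)=\pi n\alpha(u)-\im Z_X+O(h)$.
\end{lemma}

\begin{proof}
We follow a characteristic of Dyson Brownian motion, as in \cite{hl}. Since $\zeta_*-tm_*=E+tE/2$, Rouch\'e's theorem gives a point $\zeta=\zeta_*+O(L^2/n)$ with $\zeta-tm_X(\zeta)=z$. Put
\[
m_0=m_X(\zeta),\qquad\mu_0=\im m_0,\qquad\zeta_s=\zeta-sm_0,\qquad\eta_s=\im\zeta_s .
\]
Let $X_s$ be GOE Brownian motion started at $X$, and write $m_s=m_{X_s}(\zeta_s)$. The clock $d\upsilon=\mu_0\,ds/\eta_s$ runs for a time $O(\log K)$ on $[0,t]$.

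Let $v_s=n\eta_s(m_s-m_0)$, and stop when $|v_s|=\mu_0h$. Until then $|m_s-m_0|\le\mu_0$. It\^o's formula gives
\begin{align*}
dv_s&=d\mathcal M_s+v_s\,(m_s'-\mu_0/\eta_s)\,ds+O(d\upsilon),\\
d\tr\log(X_s-\zeta_s)&=d\mathcal M'_s+\tfrac n2\big(m_0^2-(m_s-m_0)^2\big)\,ds+O(d\upsilon),
\end{align*}
where both martingales have quadratic variation $O(d\upsilon)$.

From $|m_s'|\le\im m_s/\eta_s$ we get $\re(m_s'-\mu_0/\eta_s)\le\mu_0h/(n\eta_s^2)$. The integral of the right-hand side over $[0,t]$ is at most one. Apply It\^o's formula and Gronwall's lemma to $(1+|v_s|^2)^{1/2}$. We find that $\sup|v_s|$ is at most a constant times the sum of $\log K$ and the supremum of a martingale with quadratic variation $O(\log K)$.

So, with the stated probability, the process is not stopped and $|\mathcal M'_t|\le h$. Since also $\int n|m_s-m_0|^2ds\le\mu_0h$, the left-hand side of (\ref{flowlog}) equals
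\[
\tr\log(X-\zeta)+Km_0^2/2+O(h).
\]
Expand this at $\zeta_*$, using $n(\zeta-\zeta_*)=n(u-E)+K(m_0-m_*)+O(h)$. The terms linear in $m_0-m_*$ cancel, and we are left with
\[
n\Omega(u+i0)+K\big(m_*^2/2-i\mu m_*\big)+Z_X+O(h).
\]
The bracket equals $|m_*|^2/2=1/2$.
\end{proof}

\begin{lemma}\label{exact}
For $q=1,2$ let
\[
J(e)=\EE\big[\,|\det(A-e)|^q\,;\ \ind(A-e)=k,\ \ \tr|A-e|^{-1}\le nK^2/2,\ \ \|A\|\le3\big].
\]
If $x\le M$, then $J(E)\ge e^{-C\log^2K}\,n^{(q^2-x^2)/2}\,e^{qn\Omega_0(E)}$.
\end{lemma}

\begin{proof}
As a function of $e$ and the ordered eigenvalues, the integrand is log-concave with convex support. So $J$ is log-concave, by Pr\'ekopa's theorem \cite{prekopa}. We shall prove the bound at one energy on each side of $E$ and then interpolate. Write $j(e)=k-n\alpha(e)$.

Realize the GOE matrix as $\tilde A=(A+\sqrt tW)/\sqrt{1+t}$, with ordered eigenvalues $\lambda_a$. Put $\Theta=-\im Z(\zeta_*)$, computed from $A$. For $|\theta|\le M+1$, tilt the law by $\exp(q\re Z(\zeta_*)+\theta\Theta)$. By Lemma \ref{laplace} the normalization is $\asymp t^{-(q^2+\theta^2)/2}$.

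Using that lemma also at $\theta\pm1/\sqrt{\log n}$, we see that $\Theta=\theta\log n+O(\sqrt{\log n})$ with tilted probability at least $3/4$. Events of probability $e^{-cL^2}$ remain negligible under the tilt. So we may assume that $A$ and $\tilde A$ satisfy (\ref{good}), and that $\|\tilde A\|\le5/2$. By (\ref{dbar}) below, $\tr|\tilde A-z|^{-1}\lesssim nL$ throughout the domain of (\ref{good}).

Define $u$ by $\pi j(u)=\Theta$. Apply Lemma \ref{flow} with $h=C\log K$ at the three points $u$ and $u\pm C'h/n$. With tilted probability at least $1/2$, both $\lambda_k$ and $\lambda_{k+1}$ are within $C'h/n$ of $u$, and at $z=u+ih/(n\sqrt{1+t})$ we have
\beq
|m_{\tilde A}(z)|\lesssim1,\qquad\log|\det(\tilde A-z)|=n\Omega_0(u)+\re Z(\zeta_*)+O(h).
\label{micro}
\eeq
In particular there are $O(h)$ eigenvalues within $O(h/n)$ of $u$. So for some $1\le l\lesssim h$ we have $\lambda_{k+l}=u+O(h/n)$ and $\lambda_{k+l+1}-\lambda_{k+l}\ge c/n$.

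Move $\lambda_{k+1},\dots,\lambda_{k+l}$ to the right by $\delta=1/(nK)$. This map is piecewise a translation and is $O(h)$-to-one. It multiplies the joint density by at least $e^{-C\delta hnL}\ge1/2$. For $e\in[\lambda_k+\delta/3,\lambda_k+2\delta/3]$, the new configuration satisfies the three conditions in $J(e)$.

Compare its determinant at $e$ with (\ref{micro}). Each of the $O(h)$ nearby eigenvalues costs a factor at most $K^2$. The others together cost $e^{O(h)}$, by a second order expansion of the logarithm and the bound on $m_{\tilde A}(z)$. Since $\pi j(e)=\Theta+O(h)$, we conclude that
\[
\int_IJ(e)\,e^{-qn\Omega_0(e)+\theta\pi j(e)}\,de\ge e^{-C\log^2K}\,n^{-1}\,n^{(q^2+\theta^2)/2},
\]
where $I$ is the interval on which $\pi j(e)=\theta\log n+O(\sqrt{\log n})$. Hence some $e\in I$ satisfies
\[
\log J(e)\ge qn\Omega_0(e)+\frac{q^2}2\log n-\frac{\pi^2j(e)^2}{2\log n}-C\log^2K .
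\]
The choices $\theta=\pi j(E)/\log n\pm C/\sqrt{\log n}$ give two such energies, one on each side of $E$, at distance $O(\sqrt{\log n}/n)$. Between them the right-hand side is affine up to $O(1)$. Log-concavity finishes the proof.
\end{proof}

\section{}\label{appB}

Here we prove Lemma \ref{expand}. We work in an eigenbasis of $A$, with $z=E+i\eta$ and $r_a=(\lambda_a-z)^{-1}$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

Given $A$, the variables $T,Q,g,H_0$ are affine functions of a standard Gaussian vector $\xi$. We write $\EE_\xi$ for the average over it. The Gaussian inequalities used below can be found in \cite{lt}.

\subsection*{Bounds valid for every $A$}

The first derivative of $\tr r$ is $-r^2$. Its second derivative is the quadratic form $X\mapsto\sum_{ab}r_ar_b(r_a+r_b)X_{ab}^2$. Where the cutoff in (\ref{Phi}) is not zero we have $|m_n|\le2$, and so $\sum_a|r_a|^2\le2n/\eta$.

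Also $|\nabla\Psi|\lesssim1$ and $|\nabla^2\Psi|\lesssim1/L$. Thus $\cK$ is an entrywise multiplication, plus a term from $\nabla^2\Psi$. The latter involves only diagonal entries and has trace norm $O(\log n/L)$. Integrating over $\eta$,
\beq
\|\Phi'\|_1\lesssim\eta_1,\quad\|\Phi'\|_2\lesssim\sqrt{\eta_1/n},\quad\|\Phi'\|\lesssim\frac{\log n}n,\quad
\|\cK\|_2\lesssim\log n,\quad\|\cK\|\lesssim\frac{\log n}L .
\label{det}
\eeq
On $\cG$ the cutoff is inactive, and $\|\cK\|\lesssim1/K$.

Let $\cT v=T(v)$. We split $R=R_0+R_1+R_2$, with
\[
R_0=\EE_\xi\cT^*\cK\cT-\tr(\Phi'A)+2\big(\beta^2E-(1+\beta^2)A\big)\Phi',\qquad R_1=\cT^*\cK\cT-\EE_\xi\cT^*\cK\cT .
\]
The remainder $R_2$ contains $Q(\Phi')$, the term in $H_0-E$, and the terms in $g$. For all entries,
\beq
\|(R_1)_{il}\|_{L^2(\xi)}\lesssim\frac{\log n}n,\qquad\|(R_2)_{il}\|_{L^2(\xi)}\lesssim\frac{\log n}{n\sqrt K}.
\label{entries}
\eeq
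The first bound is the variance of a Gaussian quadratic form. For the second, the $Q$ term is $O(\|\Phi'\|_2/\sqrt n)$ and the $H_0$ term is $O(t\|\Phi'\|)$.

A term linear in $g$ is the scalar product of $g$ with a vector that depends only on $T$ and has length $O(\|\cK\|_2/\sqrt n)$ in $L^4$. In (\ref{gcond}) the first part has length $O(\sqrt{\eta_1/n})$ in $L^4$. The second is independent of $T$, with covariance $O(t/n)$. Both contributions therefore obey (\ref{entries}). Since $g$ itself has covariance $O(t/n)$, the term quadratic in $g$ is $O(t\|\cK\|_2/\sqrt n)$.

The matrix $R_0$ is diagonal. We compute it from $n\,\EE T_{iab}^2=1+\delta_{ab}+\delta_{ia}+\delta_{ib}+2\delta_{ia}\delta_{ib}$. If $\Phi$ were $n^{-1}\tr r(z)$, then $n(R_0)_{ii}$ would equal
\beq
\Xi_i(z)=nP'+m_n''+2m_nr_i^2+2m_n'r_i+4r_i^3/n-2\big(\beta^2E-(1+\beta^2)\lambda_i\big)r_i^2 .
\label{Xi}
\eeq
On the support of the cutoff, $\Xi_i=nP'+O(\eta^{-2})$ and $|P'|\lesssim|\Delta|+|\Delta'|$. The term from $\nabla^2\Psi$ adds $O(\log n/L)$. By the chain rule,
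\beq
n\|R_0\|\lesssim\Gamma:=\log n+\int_t^{2\eta_1}n\eta\,(|\Delta|+|\Delta'|)\,d\eta,\qquad\|\Gamma\|_\psi\lesssim\log n .
\eeq

Finally put $G=(A-\zeta)^{-1}$, $D=|G|$ and $d=n^{-1}\tr D$. For any $\zeta$ in the upper half-plane,
\beq
d\lesssim\int_{\im\zeta}^\infty\im m_n(\re\zeta+i\eta)\,\frac{d\eta}\eta .
\label{dbar}
\eeq
For the values of $\zeta$ in the lemma, $\|D\|\lesssim1/t$ and $d\le C\log n+d'$ with $\|d'\|_\psi\lesssim1/K$. On $\cG$ we have $d\lesssim\log n$.

We write $B=G^{1/2}RG^{1/2}=B_0+B_1+B_2$, so that $\det(A+R-\zeta)=\det(A-\zeta)\det(1+B)$.

\subsection*{Proof of part (a)}

For complex numbers, $\log|1+u+u'|\le\re u+C|u|^2+C|u'|$. Applying this to the diagonal in a Schur basis of $U+U'$, we get for any two matrices
\beq
\log|\det(1+U+U')|\le\re\tr U+C\|U\|_2^2+C\|U'\|_1 .
\label{schur}
\eeq
Fix $A$. Each column of $\cS$ has covariance $O(1/n)$. By this, (\ref{entries}) and Markov's inequality, there is a set of $\xi$ of probability at least $1/2$ on which
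\[
\|B_1+B_2\|_2+|\tr(B_1+B_2)|\lesssim d\log n,\qquad\|\cK\cS D^{1/2}\|_2^2\lesssim d\log^2n .
\]

Move $\xi$ from this set by a vector of length $s$. Then $\cS D^{1/2}$ changes by a matrix of squared Hilbert--Schmidt norm $O((1/K+td)s^2)=O(s^2)$. The $Q$ and $H_0$ terms change $B$ by $O(\|D\|_2\,s/n)=O(\sqrt d\,s)$ in trace norm. The total change of $B$ therefore has trace norm
\[
O\big(s\sqrt d\,\log n+\|\cK\|s^2\big).
\]
Also $\|B_0\|_1\lesssim\Gamma d$ and $\|\cK\|=o(1)$. Hence (\ref{schur}) gives
\[
\log|\det(1+B)|\le C\big(\Gamma d+(1+d)^2\log^2n\big)+s^2/16 .
\]
By Gaussian isoperimetry, the distance from $\xi$ to the set exceeds $s$ with probability at most $e^{-s^2/2}$.

We now average over $A$. Use $\Gamma d\lesssim\Gamma\log n+\Gamma^2/K+Kd'^2$ and the sub-Gaussian bounds on $\Gamma$ and $d'$. The result is $\EE|\det(1+B)|^4\le e^{C\log^4n}$. Part (a) follows from the Cauchy--Schwarz inequality and $\|Z(\zeta)\|_\psi\lesssim\log n$.

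\subsection*{Proof of part (b)}

Fix $A\in\cG$. Cauchy's formula gives $|\Delta^{(l)}(z)|\lesssim L/(n\eta^{l+1})$. It also gives, with either choice of half-plane for each argument,
\[
|\Delta[z,z']|\lesssim\frac L{n\eta\eta'},\qquad|\Delta[\zeta,z,z]|\lesssim\frac L{K\eta^2}.
\]
Define
\[
\varphi(\lambda)=\int\frac{a(\eta)\,d\eta}{(\lambda-z)^2}=i\int\frac{a'(\eta)\,d\eta}{\lambda-z},
\qquad\text{so that}\qquad\Phi'=-\frac{\re\varphi(A)}{2\mu^2n}.
\]

\emph{The mean part.} We have $n(R_0)_{ii}=(2\mu^2)^{-1}\re\int a\,\Xi_i\,d\eta$. Since $m_*+E=-\bar m_*$, equation (\ref{Xi}) becomes
\[
\Xi_i=nP'-2\bar m_*r_i^2+O\big(\eta^{-1}+L/(n\eta^3)\big).
\]
Moreover $P'=-i\partial_\eta P$ and $nP=-2\mu\,\partial_\eta Z+O(L+L^2/(n\eta^2))$. An integration by parts gives
\beq
n(R_0)_{ii}=-\frac Y\mu-\frac1{\mu^2}\re\big(\bar m_*\varphi(\lambda_i)\big)+O(L^2/K).
\label{R0}
\eeq

Now $m[\zeta,z,z]=O(1)$, whereas $m[\zeta,\bar z,\bar z]=-2i\mu/\eta^2+O(t/\eta^3+1/\eta)$. Also $\int a\,\eta^{-2}d\eta=\Lambda+O(1)$. Therefore
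\[
\frac1n\sum_i\frac{\varphi(\lambda_i)}{\lambda_i-\zeta}=O(1),\qquad
\frac1n\sum_i\frac{\overline{\varphi(\lambda_i)}}{\lambda_i-\zeta}=-2i\mu\Lambda+O(1).
\]
Using $|Y|\lesssim L\log n$ and $m_n(\zeta)=m_*+O(L/K)$, we conclude that
\beq
\tr B_0=-\frac{m_*}\mu\,Y+\frac{im_*}\mu\,\Lambda+O(1),\qquad\|B_0\|_2^2\lesssim\frac{L^2\log^3n}K .
\label{B0}
\eeq

\emph{The variance of the noise.} On $\cG$, the operator $\cK$ multiplies the entry $(a,b)$ by
\[
\kappa_{ab}=-\frac{\re\varphi[\lambda_a,\lambda_b]}{2\mu^2n}.
\]
The bound $\sum_b|r_b|^2\le2n/\eta$ shows that each row of $(\kappa_{ab})$, and its diagonal, has squared norm $O(1/K)$. For $i\ne l$, the products $T_{iab}T_{lab}$ attached to different unordered pairs $\{a,b\}$ are orthogonal. Thus
\[
n^2\,\EE_\xi(R_1)_{il}^2=2\sum_{ab}\kappa_{ab}^2+O(1/K).
\]

By the second formula for $\varphi$,
\[
2\sum_{ab}\kappa_{ab}^2=\frac1{4\mu^4}\re\iint a'(\eta)\,a'(\eta')\,\big(m_n[z,\bar z']^2-m_n[z,z']^2\big)\,d\eta\,d\eta' .
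\]
Here $m_n[z,\bar z']=(2\mu+O(L/K))/(\eta+\eta')$ and $|m_n[z,z']|\lesssim1+L/(n\eta\eta')$. The right-hand side is therefore $\Lambda/\mu^2+O(1)$. The diagonal entries of $R_1$ contribute $O(\log^3n/K)$ to $\EE_\xi\tr B_1^2$. Hence
\beq
\EE_\xi\tr B_1^2=\frac{m_*^2}{\mu^2}\,\Lambda+O(1).
\label{B1}
\eeq

\emph{Fluctuations.} By (\ref{entries}), in $L^2(\xi)$ we have $\|B_1\|_2\lesssim\log^2n$ and $\|B_2\|_2+|\tr B_2|\lesssim K^{-1/2}\log^2n$.

The gradients of $\tr B_1$ and $\tr B_1^2$ with respect to $\cT$ are $2\cK\cT G$ and $4\cK\cT G^{1/2}B_1G^{1/2}$. The covariance of $\cT$ is at most $6/n$, and $\EE_\xi\|\cK\cT D^{1/2}\|_2^2\lesssim\log^3n$. So the Poincar\'e inequality gives
\[
\operatorname{Var}_\xi\tr B_1\lesssim\frac{\log^3n}K,\qquad\operatorname{Var}_\xi\tr B_1^2\lesssim\frac{\log^7n}K .
\]

For the operator norm, let $\cT'$ be an independent copy of $\cT$. Jensen's inequality and a rotation of the pair $(\cT,\cT')$ give
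\[
\EE_\xi\|B_1\|\le2\,\EE\|D^{1/2}\cT^*\cK\cT'D^{1/2}\| .
\]
The right-hand side can only grow if $\cT$ and $\cT'$ are replaced by matrices with independent entries of variance $6/n$. Chevet's inequality states that $\EE\|UXU'\|\le\|U\|\|U'\|_2+\|U\|_2\|U'\|$ for a standard Gaussian matrix $X$. Using it twice,
\[
\EE_\xi\|B_1\|\lesssim\sqrt{d/K}\;\|\cK\|_2+d\,\|\cK\|\lesssim K^{-1/2}\log^2n .
\]

All these bounds hold also for the supremum over $\zeta\in\cB$. The norms at different points of $\cB$ are comparable. The traces are holomorphic, so they are controlled by their averages on a slightly larger rectangle.

Each quantity is a norm of a polynomial of degree at most four in $\xi$. By hypercontractivity it exceeds $L^4$ times its mean with probability at most $e^{-cL^2}$. Outside these events,
\[
\|B\|\lesssim K^{-1/2}\log^{14}n,\qquad\|B\|_2\lesssim\log^{14}n,\qquad
\tr B=\tr B_0+o(1),\qquad\tr B^2=\EE_\xi\tr B_1^2+o(1).
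\]
In particular $\|B\|\,\|B\|_2^2=o(1)$. Following the logarithm continuously along $A+sR$ for $0\le s\le1$, we obtain
\[
\tr\log(A+R-\zeta)-\tr\log(A-\zeta)=\tr B-\tfrac12\tr B^2+o(1).
\]
Insert (\ref{B0}) and (\ref{B1}). The coefficient of $\Lambda$ is
\[
\frac{im_*}\mu-\frac{m_*^2}{2\mu^2}=-\frac{m_*\bar m_*}{2\mu^2}=-\frac1{2\mu^2},
\]
which proves (\ref{key}). \qed

\end{document}
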